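# Robust Mean Estimation from Linear Measurements: The Price of Being Outlier-Fraction Agnostic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshmukh, Liu and Veeravalli showed that the mean of a distribution on $\mathbb R^d$ with covariance at most $\sigma^2I$ can be estimated from an $\epsilon$-corrupted sample of size $n$ with error $O(\sigma\sqrt{\epsilon+\alpha})$, where $\alpha\asymp d\log d/n$, without knowledge of $\epsilon$. The question studied here is how far the sample can be compressed, by nonadaptive linear measurements hidden from the adversary, before this guarantee is lost. For $d\ge3$, error $\kappa\sigma\sqrt{\epsilon+\alpha}$ with probability $1-\delta$ at every $\epsilon\le\check\epsilon$ is shown to require $(1-\delta)d(d-2)\kappa^{-2}\log(1+\check\epsilon/\alpha)$ scalar measurements, even for Gaussian data.

Matching polynomial-time schemes are given for each fixed $\check\epsilon<1/2$ when $d\to\infty$, $\alpha\to0$, $\alpha n\ge2d\log(2d)$ and $\kappa^2\log(1/\alpha)=o(d)$. In this regime, for $\kappa$ above a constant, the optimal number of measurements is $\Theta(d^2\kappa^{-2}\log(1/\alpha))$, against $\Theta(d^2\kappa^{-2})$ for a known $\epsilon\ge\alpha$. If also $\kappa\to\infty$, the leading constants are determined up to a factor $1-\delta$. They are $1$ for unknown $\epsilon$, and $e$ for a known $\epsilon$ with $\alpha\ll\epsilon\ll1$.

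## I. Introduction

Since [2], [3], it has been known that a high-dimensional mean can be estimated in polynomial time when a fraction $\epsilon$ of the datapoints is adversarially corrupted. Under a covariance bound, efficient methods now reach the breakdown point $1/2$ [4] and the optimal order of error near it [5]. Most of these methods take $\epsilon$ as an input.

Deshmukh, Liu and Veeravalli [1] removed this input by minimizing the $\ell_p$-norm of an outlier indicator vector. Their algorithm has error $O(\sigma\sqrt{\epsilon+\alpha})$, with $\alpha\asymp d\log d/n$, whenever $\epsilon+\alpha$ is at most a fixed constant below $1-1/\sqrt2$. Lepski's method [6] offers another route [7]. Jain, Orlitsky and Ravindrakumar [8] showed that an estimator with a known error bound can be made agnostic by running it for logarithmically many values of $\epsilon$, at a constant-factor loss in error. Ignorance of $\epsilon$ is costly for confidence intervals [9], but these results suggest that it is essentially free for point estimation.

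The approach of [1] borrows the decoder of compressive sensing, but it reads all $nd$ numbers in the sample. We ask whether the same guarantee can be obtained from few linear measurements. Such measurements are natural in distributed learning, where secure aggregation reveals only sums of datapoints [13]. In sparse recovery, a measurement matrix designed for the largest sparsity also serves every smaller one. We show that robust mean estimation behaves differently: the measurement costs of the different scales of $\epsilon$ add up.

The closest upper bounds apply a robust estimator to averages of groups of points, as in median-of-means [10], [11] and bucketing [12], [13]. Our order-optimal scheme combines this idea with subsampling and Lepski's method. We know of no earlier result that compares such schemes with arbitrary linear measurements. Quadratic lower bounds are known for sketching the operator norm [14] and for mergeable summaries in PCA [15]. In the different model of i.i.d. streams, nonlinear and adaptive processing achieves near-linear memory [16], and memory–sample trade-offs for robust Gaussian testing appear in [17]. None of these results separates known from unknown $\epsilon$.

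*Contributions:*

- We prove an area inequality that constrains the whole error curve of any linear measurement scheme, and a second inequality for a single point of the curve (Theorem 1). Both are non-asymptotic and hold for $d\ge3$.
- We show that the logarithmic cost of agnosticism persists when the outliers have norm $O(\sigma\sqrt{d/\alpha})$, provided that $\alpha$ is small and $8/\alpha\le n\le e^d$ (Theorem 2).
- In the regime (6) below, we match the lower bounds in order when $\kappa$ exceeds a constant (Theorem 3). In particular, for $d^{1+\Omega(1)}\le n\le e^{o(d)}$, a guarantee of the order in [1] takes $\Theta(d^2\log n)$ measurements, while $\Theta(d^2)$ suffice for a known $\epsilon\ge\alpha$.
- When also $\kappa\to\infty$, we match the leading constants up to a factor $1-\delta$ (Theorem 4). Up to that factor, and relative to a known $\epsilon$ with $\alpha\ll\epsilon\ll1$, agnosticism multiplies the number of measurements by $e^{-1}\log(1/\alpha)$.

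## II. Measurement model and lower bounds

We use the corruption model of [1]. Norms of vectors are Euclidean, and logarithms are natural unless a base is shown.

**Definition 1.** Let $\tilde y_1,\dots,\tilde y_n$ be i.i.d. from a distribution $P$ on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$. An adversary inspects these points and replaces at most $\epsilon n$ of them. The result $y_1,\dots,y_n$ is an *$\epsilon$-corrupted sample*.

**Definition 2.** A *scheme with $M$ measurements* draws a random seed, independently of the clean and corrupted samples. The seed determines matrices $\Phi_1,\dots,\Phi_n\in\mathbb R^{M\times d}$. The estimate $\hat x$ is any measurable function of the seed and of
$$z=\sum_{i=1}^n\Phi_iy_i .$$

Thus each measurement is an arbitrary linear functional of all $nd$ numbers. The scheme may depend on $n$, $d$, $\sigma$ and the target accuracy. The adversary knows the scheme but not the seed.

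Let $\kappa,\alpha>0$, and fix $\delta\in(0,1)$ and $\check\epsilon\in(0,1/2)$. A scheme is *accurate at $\epsilon$* if, for every $P$ and every adversary in Definition 1,
$$\mathsf P\big(\|\hat x-\mu\|\le\kappa\sigma\sqrt{\epsilon+\alpha}\big)\ge1-\delta. \tag{1}$$
This is the form of the guarantee in [1, Theorem 3], where $\kappa$ is a constant. Let $M_{\rm known}(\epsilon)$ be the least $M$ for which some scheme is accurate at $\epsilon$. Let $M_{\rm agn}$ be the least $M$ for which a single scheme is accurate at every $\epsilon\in[0,\check\epsilon]$.

Our first result applies to any error curve.

**Theorem 1.** *Let $d\ge3$ and $\mathcal K\subseteq\{0,\dots,n-1\}$. Suppose that a scheme with $M$ measurements has the following property. For each $k\in\mathcal K$, each $P=N(\mu,\sigma^2I)$ and each adversary replacing at most $k$ points, its error is at most $\sigma r_k$ with probability at least $1-\delta$. Then*
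$$M\ge(1-\delta)\,d(d-2)\sum_{k\in\mathcal K}\frac1{(n-k)r_k^2}, \tag{2}$$
$$M\ge e\,(1-\delta)\,d(d-2)\,\frac{k}{nr_k^2}\qquad\text{for every }k\in\mathcal K. \tag{3}$$
*Consequently,*
$$M_{\rm agn}\ge(1-\delta)\frac{d(d-2)}{\kappa^2}\log\Big(1+\frac{\check\epsilon}{\alpha}\Big), \tag{4}$$
$$M_{\rm known}(\epsilon)\ge e\,(1-\delta)\frac{d(d-2)}{\kappa^2}\cdot\frac{\epsilon-1/n}{\epsilon+\alpha}. \tag{5}$$

All proofs are in the Appendix. The idea here is to view the span of the measurements as a linear code. If the points in a set $S$ are replaced by very large noise, only the codewords that vanish on $S$ remain informative. We let $S$ grow in random order and show that this subcode loses dimension at a rate at least the trace of its Fisher information about $\mu$. The total loss is at most $M$, which gives (2). This telescoping argument is modelled on the area theorem for erasure channels [18]. A second inequality shows that the information itself must decay, and the two together give (3).

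**Remark 1.** The proof allows the decoder to know the positions of all outliers. The cost in (4) therefore comes entirely from choosing the measurements without knowing $\epsilon$.

One might hope to escape Theorem 1 by discarding distant points before measuring. The analysis in [1] counts uncorrupted points within $O(\sigma\sqrt{d/\alpha})$ of the mean as inliers, and the algorithm there starts within $O(\sigma\sqrt d)$ of the mean. The lower bound survives both restrictions.

**Theorem 2.** *Let $d\ge3$, $\delta\le1/4$, $\alpha\le(\check\epsilon/4)^4$ and $8/\alpha\le n\le e^d$. Let $\mathcal B$ be the ball of radius $12\sigma\sqrt{d/\alpha}$ about the origin. Suppose that a scheme satisfies (1) for all $\epsilon\in[0,\check\epsilon]$ whenever $P=N(\mu,\sigma^2I)$, $\|\mu\|\le4\sigma\sqrt d$, and the adversary places its outliers in $\mathcal B$. Then*
$$M\ge\frac{d^2\log(1/\alpha)}{2000\,\kappa^2}-d .$$
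*The same holds if the measurements follow any preprocessing that leaves samples contained in $\mathcal B$ unchanged.*

Bounded outliers do not erase measurements, so the proof replaces dimension by a log-determinant, a potential familiar from online row sampling [20]. The adversary also gives some of the outliers a common shift, which cannot be averaged away.

## III. Algorithm

From now on we consider sequences of parameters for which
$$d\to\infty,\qquad\alpha\to0,\qquad\alpha n\ge2d\log(2d),\qquad\kappa^2\log(1/\alpha)=o(d). \tag{6}$$

### A. Pooling and filtering

A *pool of size $B$* is the average of $B$ datapoints whose indices are drawn independently and uniformly from $[n]$. Different pools use independent draws. Each pool costs $d$ measurements.

Let $J=\lceil\log_2(1/\alpha)\rceil$. A *ladder of width $m$* consists of $m$ pools of size $2^j$ for each level $j=0,\dots,J$. Algorithm 1 uses a ladder to estimate the projection of the mean on an affine subspace $H$.

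> **Algorithm 1: Robust estimation from a ladder**
>
> **Inputs:** a ladder of width $m$; an affine subspace $H$ of dimension at most $r$; the bounds $\sigma$ and $\check\epsilon$.
>
> **Initialize:** $\nu=(1-2\check\epsilon)/16$, $\ s_j^2=32\sigma^2(1+r/m)/(\nu2^j)$, $\ R_j=3s_j/(2\nu)$.
>
> *Step 1:* For each $j$, project the pools of level $j$ orthogonally on $H$. Run the filter of Lemma 4 on them with $s=s_j$ and $\gamma=2\nu$, obtaining $x_j\in H$.
>
> *Step 2:* Let $\hat\jmath$ be the largest $j$ such that $\|x_j-x_i\|\le2R_i$ for all $i\le j$.
>
> **Output:** $x_{\hat\jmath}$.

**Theorem 3.** *There is a constant $\kappa_0=\kappa_0(\check\epsilon)$ such that, under (6) and for $\kappa\ge\kappa_0$,*
$$M_{\rm agn}=\Theta\Big(\frac{d^2}{\kappa^2}\log\frac1\alpha\Big),\qquad M_{\rm known}(\epsilon)=\Theta\Big(\frac{d^2}{\kappa^2}\Big)\quad(\alpha\le\epsilon\le\check\epsilon).$$
*The implied constants depend only on $\check\epsilon$ and $\delta$.*

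For the upper bounds we take $H=\mathbb R^d$. The useful level has pools of size about $1/(\epsilon+\alpha)$, and a scheme that knows $\epsilon$ measures only that level.

### B. Attaining the leading constants

**Theorem 4.** *Assume (6) and $\kappa\to\infty$. Then*
$$1-\delta-o(1)\le\frac{M_{\rm agn}}{d^2\kappa^{-2}\log(1/\alpha)}\le1+o(1).$$
*If moreover $\epsilon\to0$ and $\alpha=o(\epsilon)$, then*
$$1-\delta-o(1)\le\frac{M_{\rm known}(\epsilon)}{e\,d^2\kappa^{-2}}\le1+o(1).$$

The agnostic scheme spends almost all its measurements on pools whose sizes form a fine geometric progression. Geometric pool sizes are also used to estimate the number of defectives in group testing [19]. An oracle that knew which pools were free of outliers could average them and meet (4).

The decoder does not have this knowledge. However, the oracle's estimate lies in the affine hull of the pools, which has low dimension. A much narrower ladder therefore finds an almost equally good point of that hull, in the spirit of linear aggregation [21].

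> **Algorithm 2: Geometric pooling**
>
> **Inputs:** positive integers $\theta,K,m$; the parameters $\alpha,\sigma,\check\epsilon$. Put $L=\lceil\log(1/\alpha)\rceil$.
>
> **Measure:** one pool of size $B_l=\lceil e^{l/\theta}\rceil$ for each integer $l\in[-K\theta,(L+K)\theta)$; $12\theta$ extra pools of size one; and two ladders of width $m$.
>
> *Step 1:* For $j=0,\dots,L$, let $H_j$ be the affine hull of the extra pools and of the pools with $l\in[(j-K)\theta,(j+K)\theta)$. Run Algorithm 1 on $H_j$ with the first ladder and $r=(2K+12)\theta$, obtaining $x^{(j)}$.
>
> *Step 2:* Run Algorithm 1 on the affine hull of $x^{(0)},\dots,x^{(L)}$ with the second ladder and $r=L$.
>
> **Output:** the result of Step 2.

All measurements are taken before Step 1, so the scheme is nonadaptive.

**Remark 2.** For known $\epsilon$, the scheme in Theorem 4 spends almost all its measurements on pools of size about $1/\epsilon$. Only a fraction of about $1/e$ of these pools need be free of outliers, whereas median-of-means relies on a clean majority.

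### C. Complexity analysis

With the parameters used in the proofs, the pool sizes sum to $O(d/\alpha)=O(n)$. The measurements therefore take $O(nd)$ operations. Decoding takes a number of arithmetic operations and eigendecompositions that is polynomial in $d$ and $\log(1/\alpha)$. Table I summarizes the results.

**Table I: Number of measurements under (6), with the restrictions on $\epsilon$ in Theorems 3 and 4**

| Method | Requires $\epsilon$ | Large constant $\kappa$ | $\kappa\to\infty$, up to a factor $1-\delta$ |
|---|---|---|---|
| Algorithm of [1] | No | $nd$ | $nd$ |
| Best linear scheme | Yes | $\Theta(d^2)$ | $e\,d^2/\kappa^2$ |
| Best linear scheme | No | $\Theta(d^2\log(1/\alpha))$ | $d^2\log(1/\alpha)/\kappa^2$ |

## IV. Conclusion

In the regime (6), an agnostic guarantee of the order in [1] can be obtained from $\Theta(d^2\log(1/\alpha))$ linear measurements and no fewer. The logarithmic factor is due entirely to not knowing $\epsilon$. In this model, the logarithmically many runs in the generic reduction of [8] thus reflect a real cost. The leading constant for bounded $\kappa$ remains open. Our lower bounds also do not cover adaptive measurements or general nonlinear summaries.

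## Appendix

### A. Technical preliminaries

By scaling, we take $\sigma=1$. We use three published facts.

- *Anderson's inequality* [22]. If $Z$ is a centered Gaussian vector, then $\mathsf P(\|Z-x\|\le r)\le\mathsf P(\|Z\|\le r)$ for every $x$.

- *Matrix Chernoff bound* [23]. If $0\preceq Y_i\preceq RI$ are independent $d\times d$ matrices with $\sum_i\mathsf EY_i\preceq bI$, then $\mathsf P(\lambda_{\max}(\sum_iY_i)\ge8b)\le d(e/8)^{8b/R}$.

- *Barrier step* [24, Lemma 3.3]. For symmetric $A$ and $u>\lambda_{\max}(A)$, put $\varphi_u(A)=\operatorname{tr}(uI-A)^{-1}$. Let $u'>u$, and suppose that
$$U(v):=\frac{v^\top(u'I-A)^{-2}v}{\varphi_u(A)-\varphi_{u'}(A)}+v^\top(u'I-A)^{-1}v\le1.$$
Then $\lambda_{\max}(A+vv^\top)<u'$ and $\varphi_{u'}(A+vv^\top)\le\varphi_u(A)$.

For the lower bounds, let $V\subseteq(\mathbb R^d)^n$ be the row space of $\Phi=[\Phi_1\cdots\Phi_n]$. Replacing the rows by an orthonormal basis of $V$ gives an equivalent observation. We may therefore assume that $\Phi$ has at most $M$ rows and that $\sum_i\Phi_i\Phi_i^\top=I$.

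Let $X_i:\mathbb R^d\to(\mathbb R^d)^n$ be the inclusion of the $i$-th block, and let $X=\sum_iX_i$. For $S\subseteq[n]$, define
$$V_S=\{v\in V:X_i^\top v=0\text{ for all }i\in S\},\qquad f(S)=\|\Pi_SX\|_F^2,$$
where $\Pi_S$ is the orthogonal projector on $V_S$.

### B. Technical lemmas

**Lemma 1.** *If $d\ge3$ and $Z\sim N(0,\Lambda^{-1})$ in $\mathbb R^d$, then for every $x$ and $r>0$,*
$$\mathsf P(\|Z-x\|\le r)\le\frac{r^2\operatorname{tr}\Lambda}{d(d-2)}.$$

*Proof.* By the inequalities of Anderson and Markov, the probability is at most $r^2\mathsf E\|Z\|^{-2}$. Write $Z=\Lambda^{-1/2}g$ with $g$ standard Gaussian. Cauchy–Schwarz gives $\|Z\|^{-2}\le g^\top\Lambda g/\|g\|^4$. Since $g/\|g\|$ is uniform and independent of $\|g\|$, the last quantity has mean $(\operatorname{tr}\Lambda/d)\,\mathsf E\|g\|^{-2}=\operatorname{tr}\Lambda/(d(d-2))$. ∎

**Lemma 2.** *For every $S\subseteq[n]$,*
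$$f(S)\le\sum_{i\notin S}\big(\dim V_S-\dim V_{S\cup\{i\}}\big), \tag{7}$$
$$f(S)^2\le\dim V_S\cdot\sum_{i\notin S}\big(f(S)-f(S\cup\{i\})\big). \tag{8}$$

*Proof.* Let $W_i=X_i^\top V_S\subseteq\mathbb R^d$. By rank–nullity, $\dim W_i=\dim V_S-\dim V_{S\cup\{i\}}$. Since $V_S\subseteq W_1\oplus\dots\oplus W_n$, the projector $\Pi_S$ is dominated by the block-diagonal projector on this direct sum. Hence $f(S)=\operatorname{tr}(X^\top\Pi_SX)\le\sum_i\dim W_i$, which is (7).

Next, $Q_i=\Pi_S-\Pi_{S\cup\{i\}}$ is an orthogonal projector. Since $\Pi_{S\cup\{i\}}X_i=0$, we have $Q_iX_i=\Pi_SX_i$. Therefore
$$f(S)=\sum_i\langle\Pi_SX_i,X\rangle_F=\sum_i\langle\Pi_SX_i,Q_iX\rangle_F .$$
We have $\sum_i\|\Pi_SX_i\|_F^2=\dim V_S$ and $\|Q_iX\|_F^2=f(S)-f(S\cup\{i\})$. Cauchy–Schwarz now gives (8). ∎

The next lemma is a version of the truncation argument used in [1].

**Lemma 3.** *Assume (6), and let $\mathcal I=\{i:\|\tilde y_i-\mu\|^2\le n/\log(2d)\}$. With probability $1-o(1)$, uniformly in $P$, the following hold.*

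*1) $|\mathcal I|\ge(1-\alpha)n$ and $\sum_{i\in\mathcal I}\|\tilde y_i-\mu\|^2\le(1+d^{-1/4})nd$.*

*2) For every $t\in[\alpha,1/2]$ and every $G\subseteq\mathcal I$ with $|G|\ge(1-t)n$, the empirical mean $\bar x$ and covariance $C$ of $(\tilde y_i)_{i\in G}$ satisfy*
$$\|\bar x-\mu\|\le9\sqrt t,\qquad C\preceq16I,\qquad\operatorname{tr}C\le\frac{(1+d^{-1/4})d}{1-t}.$$

*Proof.* Put $u_i=(\tilde y_i-\mu)\mathbb 1\{i\in\mathcal I\}$. Markov's inequality gives $\mathsf P(i\notin\mathcal I)\le d\log(2d)/n\le\alpha/2$. The sum $\sum_i\|u_i\|^2$ has mean at most $nd$ and variance at most $n^2d/\log(2d)$. Since $\alpha n\to\infty$, Chebyshev's inequality proves 1).

The matrix Chernoff bound gives $\sum_iu_iu_i^\top\preceq8nI$, except with probability $d(2d)^{-8}$. The bounds on $C$ follow from $C\preceq|G|^{-1}\sum_iu_iu_i^\top$.

Since $\mathsf Eu_1=-\mathsf E[(\tilde y_1-\mu)\mathbb 1\{1\notin\mathcal I\}]$, Cauchy–Schwarz gives $\|\mathsf Eu_1\|\le\sqrt{\alpha/2}$. The average $\bar u$ of the $u_i$ satisfies $\mathsf E\|\bar u-\mathsf Eu_1\|^2\le d/n=o(\alpha)$. Thus $\|\bar u\|\le\sqrt{2\alpha}$ with probability $1-o(1)$. Cauchy–Schwarz also gives $\|n^{-1}\sum_{i\notin G}u_i\|\le\sqrt{8t}$. Hence $\|\bar x-\mu\|\le2(\sqrt{2\alpha}+\sqrt{8t})\le9\sqrt t$. ∎

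On the event of Lemma 3, call $G$ *$t$-good* if it is as in 2) and none of its points was replaced. Call a pool *clean* if all its indices lie in $G$. Given the sample, a pool of size $B$ is clean with probability at least $(1-t)^B$. Given also that it is clean, it is an average of $B$ independent uniform draws from $G$, so it has mean $\bar x$ and covariance $C/B$.

Lemma 4 is the filter analysis of [4], and Lemma 5 follows the barrier argument of [25]. We prove them in the forms needed here.

**Lemma 4.** *Given $z_1,\dots,z_m$, $s>0$ and $\gamma\in(0,1]$, a filter with at most $m$ iterations returns a point of their convex hull with the following property. If $|\mathcal G|\ge(1+\gamma)m/2$ and $\sum_{l\in\mathcal G}(z_l-x)(z_l-x)^\top\preceq ms^2I$, then the output is within $3s/\gamma$ of $x$.*

*Proof.* Start with weights $w_l=1$. Let $x_w$ be the weighted mean, and let $(\lambda,v)$ be a top eigenpair of $m^{-1}\sum_lw_l(z_l-x_w)(z_l-x_w)^\top$. If $\lambda<2s^2/\gamma$, return $x_w$. Otherwise put $q_l=\langle v,z_l-x_w\rangle^2$, multiply each positive $w_l$ by $1-q_l/\max_{i:w_i>0}q_i$, and repeat. Each iteration sets a weight to zero. If all weights vanish, return $z_1$.

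Let $am$ and $bm$ be the total weights on and off $\mathcal G$. We claim that $a-b\ge\gamma$ throughout. This holds initially; suppose it holds now. Let $x_a$ be the weighted mean on $\mathcal G$. For a unit vector $v$, put $\Delta=\langle v,x_a-x_w\rangle$, and let $q_a,q_b$ be the sums of $w_l\langle v,z_l-x_w\rangle^2/m$ on and off $\mathcal G$.

The weighted residuals sum to zero, so $(a\Delta)^2\le bq_b$. Since $b/a\le1-\gamma$, we get
$$a\Delta^2\le(1-\gamma)q_b,\qquad q_a\le s^2+a\Delta^2\le s^2+(1-\gamma)q_b .$$
If $q_a>q_b$, then $q_b<s^2/\gamma$, and so $q_a+q_b<2s^2/\gamma$. Every update therefore has $q_a\le q_b$. It removes at least as much weight off $\mathcal G$ as on it, which proves the claim.

At termination, $a\Delta^2\le2s^2/\gamma$ for every unit $v$. Also $a\|x_a-x\|^2\le s^2$ and $a\ge\gamma$. Thus $\|x_w-x\|\le\sqrt2s/\gamma+s/\sqrt\gamma\le3s/\gamma$. ∎

**Lemma 5.** *Let $\xi_1,\dots,\xi_m\in\mathbb R^r$ be independent with $\mathsf E\xi_l\xi_l^\top\preceq I$, and let $\nu\in(0,1)$. With probability at least $1-e^{-2\nu^2m}$, one can delete at most $2\nu m$ of them so that the rest satisfy $\sum\xi_l\xi_l^\top\preceq(2/\nu)(r+m)I$.*

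*Proof.* Start from $A=0$ and $u=2r/\nu$. At step $l$, set $u'=u+2/\nu$, add $\xi_l\xi_l^\top$ to $A$ if $U(\xi_l)\le1$, and replace $u$ by $u'$. By the barrier step, $\lambda_{\max}(A)<u$ and $\varphi_u(A)\le\nu/2$ throughout.

We have $\varphi_u(A)-\varphi_{u'}(A)\ge(2/\nu)\operatorname{tr}(u'I-A)^{-2}$. Hence $U(\xi_l)$ has mean at most $\nu$ given the past, and $\xi_l$ is rejected with conditional probability at most $\nu$. The Azuma–Hoeffding inequality completes the proof. ∎

Put $\bar t=(1/2+\check\epsilon)/2$. Then $1/4<\bar t=1/2-4\nu$, with $\nu$ as in Algorithm 1.

**Lemma 6.** *Fix a sample with a $t$-good set, where $\alpha\le t\le\bar t$. Let $H$ have dimension at most $r$ and be independent of the ladder. With probability at least $1-2(J+1)e^{-2\nu^2m}$, the output $\hat x$ of Algorithm 1 satisfies*
$$\|\hat x-\bar x\|^2\le\operatorname{dist}(\bar x,H)^2+C_1(1+r/m)\,t,$$
*where $C_1$ depends only on $\check\epsilon$. If $t$ is known, one level of the ladder suffices.*

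*Proof.* Condition on $H$, and let $\pi$ be the orthogonal projection on $H$. Let $j^*$ be the largest $j$ such that $j=0$ or $2^jt\le1/4$. Then $j^*\le J$ and $2^{-j^*}\le8t$.

Fix $j\le j^*$, and let $z_1,\dots,z_m$ be the pools of level $j$. Each fails to be clean with probability at most $\bar t$. By Hoeffding's inequality, at most $(\bar t+\nu)m$ fail, except with probability $e^{-2\nu^2m}$.

Apply Lemma 5 to
$$\xi_l=\tfrac14\,2^{j/2}\,\mathbb 1\{z_l\text{ is clean}\}\,\big(\pi(z_l)-\pi(\bar x)\big).$$
At least $(1-\bar t-3\nu)m=(1/2+\nu)m$ pools are clean and not deleted. Their projections satisfy the hypothesis of Lemma 4 with $x=\pi(\bar x)$, $s=s_j$ and $\gamma=2\nu$.

A union bound gives $\|x_j-\pi(\bar x)\|\le R_j$ for all $j\le j^*$, with the stated probability. Then $\hat\jmath\ge j^*$, and so $\|\hat x-\pi(\bar x)\|\le3R_{j^*}$. Since $\hat x\in H$, the claim follows from Pythagoras' theorem. If $t$ is known, return $x_{j^*}$. ∎

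### C. Proof of Theorem 1

Let $S_k$ consist of the first $k$ indices in a uniformly random ordering of $[n]$, independent of the seed. Put $f_k=\mathsf Ef(S_k)$ and $D_k=\mathsf E\dim V_{S_k}$, where the expectations include the seed.

*Accuracy requires information.* Fix $k\in\mathcal K$ and $\tau\ge1$. Draw $\mu\sim N(0,\tau^2I)$, and let the adversary add independent $N(0,\tau^2I)$ vectors to the points in $S_k$. Given the seed, $S_k$ and $z$, the law of $\mu$ is Gaussian with precision matrix
$$\Lambda=\tau^{-2}I+X^\top\Phi^\top\Gamma^{-1}\Phi X,\qquad\Gamma=I+\tau^2\sum_{i\in S_k}\Phi_i\Phi_i^\top .$$
Lemma 1 gives $1-\delta\le r_k^2\,\mathsf E\operatorname{tr}\Lambda/(d(d-2))$.

As $\tau\to\infty$, $\Gamma^{-1}$ tends to the projector on $\bigcap_{i\in S_k}\ker\Phi_i^\top$. The isometry $\Phi^\top$ maps this space onto $V_{S_k}$, so $\operatorname{tr}\Lambda\to f(S_k)$. Since $\Lambda\preceq(1+n)I$, dominated convergence gives
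$$f_k\ge(1-\delta)\,d(d-2)/r_k^2. \tag{9}$$

*Proof of (2).* The next index in the ordering is uniform outside $S_k$. Hence (7) gives
$$D_k-D_{k+1}\ge\frac{f_k}{n-k}. \tag{10}$$
Summing over $k$, and using $D_0\le M$ and (9), proves (2).

*Proof of (3).* Fix $K\in\mathcal K$ with $K\ge1$; the case $K=0$ is trivial. By (9) and monotonicity, $f_k$ and $D_k$ are positive for $k\le K$. For such $k$, put
$$\Delta_k=M-\sum_{l<k}\frac{f_l}{n-l},\qquad\rho_k=\frac{f_k}{\Delta_k}.$$
By (10), $\Delta_k\ge D_k>0$.

Take square roots in (8), then expectations, and apply Cauchy–Schwarz. This gives $f_k^2\le D_k(n-k)(f_k-f_{k+1})$. Thus, for $k<K$,
$$f_{k+1}\le f_k\Big(1-\frac{\rho_k}{n-k}\Big),\qquad\Delta_{k+1}=\Delta_k\Big(1-\frac{\rho_k}{n-k}\Big).$$
The common factor is positive, so $\rho_{k+1}\le\rho_k$. Therefore
$$f_K=M\rho_K\prod_{k<K}\Big(1-\frac{\rho_k}{n-k}\Big)\le M\rho_Ke^{-\rho_KK/n}\le\frac{Mn}{eK}.$$
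Together with (9), this proves (3).

*Proof of (4) and (5).* For (4), take $r_k^2=\kappa^2(k/n+\alpha)$ in (2), and use
$$\sum_{k=0}^{\lfloor\check\epsilon n\rfloor}\frac1{k+\alpha n}\ge\log(1+\check\epsilon/\alpha).$$
For (5), take $k=\lfloor\epsilon n\rfloor$ and $r_k^2=\kappa^2(\epsilon+\alpha)$ in (3). ∎

### D. Proof of Theorem 2

*The instance.* Fix $p\in[\alpha^{1/2},\alpha^{1/4}]$, so that $4p\le\check\epsilon$. Let $S$ and $T$ be independent random subsets of $[n]$, each containing every index independently with probability $p$. Draw $\mu\sim N(0,I)$, and set
$$y_i=\tilde y_i+\alpha^{-1/2}\big(\mathbb 1_S(i)\,g_i+\mathbb 1_T(i)\,(g_i'+b)\big),$$
where $g_i,g_i',b$ are independent standard Gaussian vectors.

We have $\mathsf P(\|\mu\|>4\sqrt d)\le1/16$ and $\mathsf P(|S|+|T|>4pn)\le1/(2pn)\le1/16$. Given $S$ and $T$, each $y_i$ is a centered Gaussian vector with covariance at most $(5/\alpha)I$. A standard Gaussian vector has norm above $5\sqrt d$ with probability at most $e^{-8d}$. So some $y_i$ leaves $\mathcal B$ with probability at most $ne^{-8d}\le1/16$.

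An adversary that carries out this corruption only when $|S|+|T|\le4pn$ and all $y_i\in\mathcal B$ is admissible at $\epsilon=4p$. In that case the preprocessing has no effect. Hence, in the unconditioned Gaussian model, the decoder applied to $\sum_i\Phi_iy_i$ has squared error at most $5\kappa^2p$ with probability at least $1-\delta-3/16\ge1/2$.

Put $a=\sum_i\Phi_i$, $a_T=\sum_{i\in T}\Phi_i$, and
$$\Gamma_S=I+\frac1\alpha\sum_{i\in S}\Phi_i\Phi_i^\top,\qquad\Gamma=\Gamma_S+\frac1\alpha\sum_{i\in T}\Phi_i\Phi_i^\top+\frac1\alpha a_Ta_T^\top .$$
Write $|Y|^2=\operatorname{tr}(Y^\top\Gamma^{-1}Y)$. Given the seed, $S$, $T$ and the measurements, $\mu$ is Gaussian with precision $I+a^\top\Gamma^{-1}a$. Lemma 1 and $d(d-2)\ge d^2/3$ give
$$\frac{d^2}{30\kappa^2p}\le d+\mathsf E|a|^2. \tag{11}$$

*Bounding the information.* Condition on the seed and $S$. Let $L_i=\Phi_i^\top\Gamma_S^{-1}\Phi_i$. Let $P_i$ be the projector on the eigenvectors of $L_i$ with eigenvalue at least $p$, and let $N=\sum_i\operatorname{tr}P_i$. Then
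$$a=\sum_i\Phi_iP_i\;-\;\frac1p\sum_{i\in T}\Phi_iP_i\;+\;\frac{a_T}p\;+\;\sum_i\Big(1-\frac{\mathbb 1_T(i)}p\Big)\Phi_i(I-P_i).$$

If $BB^\top\preceq\Gamma$, then $|BY|\le\|Y\|_F$. We bound the squared norms of the four terms in turn.

1. Taking $B=\Phi$, the first is at most $N$.
2. Taking $B=\alpha^{-1/2}[\Phi_i]_{i\in T}$, the second is at most $\alpha p^{-2}\sum_{i\in T}\operatorname{tr}P_i$. This has mean $\alpha N/p\le N$.
3. Taking $B=\alpha^{-1/2}a_T$, the third is at most $d\alpha/p^2\le d$.
4. In the fourth, replace $\Gamma^{-1}$ by the larger matrix $\Gamma_S^{-1}$. The coefficients are independent and centered, with variance at most $1/p$. So the mean is at most $p^{-1}\sum_i\operatorname{tr}(L_i(I-P_i))$.

By concavity, $\min\{1,\lambda/p\}\le\log(1+\lambda/\alpha)/\log(1+p/\alpha)$ for $\lambda\ge0$. Also $\log(1+p/\alpha)\ge\frac12\log(1+1/\alpha)$, because $p\ge\alpha^{1/2}$. Summing over the eigenvalues $\lambda$ of each $L_i$, we obtain
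$$\mathsf E_T|a|^2\le4d+8\sum_i\sum_{\lambda}\min\{1,\lambda/p\}\le4d+\frac{16\sum_i\log\det(I+L_i/\alpha)}{\log(1+1/\alpha)}. \tag{12}$$

*Integrating over the scales.* The function $F(p)=\mathsf E\log\det\Gamma_S$ is a polynomial on $[0,1]$, with $F(0)=0$ and $F(1)\le M\log(1+1/\alpha)$. Differentiation and the matrix determinant lemma give
$$F'(p)=\sum_i\mathsf E\log\det\big(I+\alpha^{-1}\Phi_i^\top\Gamma_{S\setminus\{i\}}^{-1}\Phi_i\big)\ge\sum_i\mathsf E\log\det(I+L_i/\alpha)\ge0 .$$
With (11) and (12), this yields
$$\frac{d^2}{30\kappa^2p}\le5d+\frac{16F'(p)}{\log(1+1/\alpha)} .$$
Integrating over $[\alpha^{1/2},\alpha^{1/4}]$ gives $d^2\log(1/\alpha)/(120\kappa^2)\le5d+16M$, which implies the theorem. ∎

### E. Proof of Theorem 3

The lower bounds follow from (4) and (5).

For the upper bounds, put $t=\epsilon+\alpha$. Since $\alpha\to0$, eventually $t\le\bar t$ for all $\epsilon\le\check\epsilon$. On the event of Lemma 3, the unreplaced indices in $\mathcal I$ form a $t$-good set.

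Run Algorithm 1 with $H=\mathbb R^d$ and $m=\lceil8C_1d/\kappa^2\rceil$. By (6), $m/J\to\infty$, so the failure probability in Lemma 6 is $o(1)$. If $\kappa\ge\kappa_0:=\max\{18,\sqrt{8C_1}\}$, then with probability $1-o(1)$,
$$\|\hat x-\mu\|\le\sqrt{C_1(1+d/m)t}+9\sqrt t\le\kappa\sqrt t .$$
The scheme uses $dm(J+1)$ measurements, or $dm$ if $\epsilon$ is known. ∎

### F. Proof of Theorem 4

The lower bounds again follow from (4) and (5). For the upper bounds, fix $\eta\in(0,1/4)$ with $(1+2\eta)\check\epsilon<\bar t$. It suffices to construct schemes whose sizes are within a factor $1+O(\eta)+o(1)$ of those claimed, with an absolute constant in $O(\eta)$. Other implied constants may depend on $\eta$ and $\check\epsilon$. All estimates are uniform in $P$ and the adversary and, for the agnostic scheme, in $\epsilon\in[0,\check\epsilon]$.

*The good set.* Put $t_0=\epsilon+\alpha$ and $t=(1+2\eta)t_0$, so that eventually $t\le\bar t$. Condition on a sample for which the event of Lemma 3 holds. Let $G$ consist of the unreplaced $i\in\mathcal I$ with $\|\tilde y_i-\mu\|^2\le d/(\eta t_0)$.

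By part 1) of Lemma 3, the last requirement excludes at most $2\eta t_0n$ indices. Hence $G$ is $t$-good. Moreover, $\|y_i-\bar x\|^2\le4d/(\eta t_0)=O(d/t)$ for $i\in G$.

*The oracle estimate.* Consider a list of pools of sizes $O(1/t)$. Let $H$ be their affine hull, and let $N$ be the total size of the clean ones. We claim that if $t\,\mathsf EN\to\infty$, then with probability $1-o(1)$,
$$\operatorname{dist}(\bar x,H)^2\le\frac{(1+o(1))\,d}{(1-t)\,\mathsf EN}. \tag{13}$$

Since $\operatorname{Var}N\le O(1/t)\,\mathsf EN$, we have $N/\mathsf EN\to1$ in probability. Now condition on which pools are clean. Their size-weighted average lies in $H$. It equals $\bar x+N^{-1}\sum_{i\le N}\xi_i$, where the $\xi_i$ are i.i.d. and centered, with covariance $C$ and $\|\xi_i\|^2=O(d/t)$. Expand
$$\Big\|\sum_i\xi_i\Big\|^2=\sum_i\|\xi_i\|^2+\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle .$$
The first sum has mean $N\operatorname{tr}C$ and variance $O(Nd^2/t)$. The second has mean zero and variance at most $2N^2\operatorname{tr}C^2=O(N^2d)$. Both variances are $o(N^2d^2)$. Chebyshev's inequality and the trace bound in Lemma 3 prove (13).

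*Known $\epsilon$.* Measure $\theta=\lceil e(1+5\eta)d/\kappa^2\rceil$ pools of size $B=\lfloor1/t\rfloor$. Since $t\to0$,
$$\mathsf EN\ge\theta B(1-t)^B=(1-o(1))\,\theta/(et).$$
Apply Lemma 6 to their affine hull, using one independent level of width $\lceil\eta\theta\rceil$. With (13), this gives, with probability $1-o(1)$,
$$\|\hat x-\bar x\|^2\le\Big(\frac{1+2\eta}{1+5\eta}+o(1)\Big)\kappa^2t_0+O(t_0).$$
Since $\kappa\to\infty$ and $\|\bar x-\mu\|\le9\sqrt t$, (1) holds eventually. The scheme uses $(1+O(\eta)+o(1))\,e\,d^2/\kappa^2$ measurements.

*Unknown $\epsilon$.* Choose an integer $K$ with $2e^{1-K}+\exp(-e^K)\le\eta$. Run Algorithm 2 with
$$\theta=\lceil(1+5\eta)d/\kappa^2\rceil,\qquad m=\lceil\eta\theta\rceil .$$
These parameters do not depend on $\epsilon$. The number of measurements is
$$d\big[(L+2K+12)\theta+2m(J+1)\big]=(1+O(\eta)+o(1))\,\frac{d^2}{\kappa^2}\log\frac1\alpha .$$

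Let $j=\lceil\log(1/t)\rceil$. Then $j\le L$ and $1/t\le e^j\le e/t$, so the pools spanning $H_j$ have sizes $O(1/t)$. We bound $\mathsf EN$ for these pools.

The interval $[e^{l/\theta},e^{(l+1)/\theta}]$ has length at most $(e^{1/\theta}-1)B_l$, and $B_l\le u+1$ for every $u$ in it. Put $\lambda=-\log(1-t)$, so that $t\le\lambda\le t/(1-t)\le2t$. Summing over $l\in[(j-K)\theta,(j+K)\theta)$ gives
$$\begin{aligned}\sum_lB_l(1-t)^{B_l}&\ge\frac{1-t}{e^{1/\theta}-1}\int_{e^{j-K}}^{e^{j+K}}e^{-\lambda u}\,du\\&\ge\frac{(1-t)\big(1-2e^{1-K}-\exp(-e^K)\big)}{(e^{1/\theta}-1)\,\lambda}\\&\ge(1-\eta-o(1))\,\theta\,\frac{(1-t)^2}t .\end{aligned}$$

The extra pools contribute at least $12\theta(1-t)$ to $\mathsf EN$. For $t\le1/2$, we have $(1-t)^3/t\ge1/t-3$ and $12(1-t)^2\ge3$. Hence
$$(1-t)\,\mathsf EN\ge(1-\eta-o(1))\,\theta/t .$$
By (13), with probability $1-o(1)$,
$$\operatorname{dist}(\bar x,H_j)^2\le(c_\eta+o(1))\,\kappa^2t_0,\qquad c_\eta=\frac{1+2\eta}{(1-\eta)(1+5\eta)}<1 .$$

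The first ladder is independent of $H_j$. The second is independent of the affine hull in Step 2, which contains $x^{(j)}$. In both applications of Lemma 6, (6) gives $r/m=O(1)$ and failure probability $o(1)$. Therefore, with probability $1-o(1)$,
$$\|\hat x-\bar x\|^2\le\|x^{(j)}-\bar x\|^2+O(t_0)\le(c_\eta+o(1))\,\kappa^2t_0+O(t_0).$$
Since $\kappa\to\infty$ and $\|\bar x-\mu\|\le9\sqrt t$, the scheme eventually satisfies (1) at every $\epsilon\in[0,\check\epsilon]$. Letting $\eta\to0$ completes the proof. ∎
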